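# Robust Inference in Bipartite Networks with Nonparametric Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the homophily coefficients of a logistic model for one bipartite network when links also depend on an unknown function of latent attributes. That function need not shrink with the sample size. It satisfies an exponential moment bound but no restriction on smoothness, dimension or rank. The latent attributes may be correlated with the covariates, subject to overlap and rank conditions. For $n$ nodes and average degree of order $d\in[1,n]$, let
$$r_n=\frac{1}{\log n\,\sqrt{\max(d,\log n)}}+\frac dn .$$
We construct an estimator and a uniformly valid confidence set with error of order $r_n$ when $d\ge\log n$. For smaller $d$ the bound is larger by a factor of order at most $(\log\log n)^{3/2}$. With one binary covariate on each side, no procedure improves on $r_n$. In that design, uniformly consistent estimation is possible if and only if the network is sparse, bounded degrees included, and accuracy is greatest when $d$ is of order $(n/\log n)^{2/3}$.

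## 1 Introduction

Firms choose suppliers and scientists choose projects partly on the basis of attributes that the econometrician does not see. When these attributes are correlated with the observed ones, a dyadic regression credits the covariates with homophily that is in fact latent. Candelaria and Zhang (2024) treat this problem as local misspecification. In their bounded-degree network, latent homophily is of order $n^{-1/2}$ and the researcher supplies a bound on its size. This leaves open what a network reveals about the homophily coefficient $\beta$ when latent homophily does not vanish.

We answer this question at every level of sparsity, up to a power of $\log\log n$ when the degree is below $\log n$. Latent homophily is an unknown function with bounded exponential moments. The local bound is replaced by overlap and rank conditions, which say that the covariates still vary once the latent attributes are held fixed.

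There are three findings. First, $\beta$ is uniformly consistently estimable in every sparse network with degree at least of order one, even if each node has only a few links. Second, for degrees between $\log n$ and $(n/\log n)^{2/3}$ the minimax rate is exactly $1/(\sqrt d\log n)$. Third, beyond that point more links make the problem harder. The rate becomes $d/n$, and uniform consistency fails in dense networks. The upper bounds hold for general bounded regressors, and the lower bounds are proved for binary covariates.

Our procedure does not estimate any node's latent attributes. It converts overlap into an inequality for a spectral measure of the link operator. The Stieltjes transform of that measure is estimated from a sparse linear system, and the inequality is checked by a linear program.

The closest work on the model is Zeleneev (2026). He identifies and estimates $\beta$ under nonparametric latent homophily with a smoothness condition, by matching agents with similar latent attributes and different covariates. We use the same identifying variation. However, matching requires the information on each agent to grow, and our class has no smoothness. Sparse-network results for additive effects are given by Graham (2017) and Jochmans (2018), and for the marginal regression by Graham (2020). Factor and smooth two-way structures are studied by Chen, Fernández-Val and Weidner (2021), Armstrong, Weidner and Zeleneev (2022), Freeman and Weidner (2023), and Freeman and Kristensen (2026). We know of no published minimax rate for the link formation model considered here.

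Several tools are borrowed. The matrix that we invert is the weighted Bethe Hessian (Watanabe and Fukumizu, 2009; Saade, Krzakala and Zdeborová, 2014), evaluated here at an imaginary argument and analyzed by the cavity method (cf. Bordenave and Lelarge, 2010). Logarithmic gains from high-order approximation appear in Lepski, Nemirovski and Spokoiny (1999) and, for spectral functionals, in Kong and Valiant (2018). One of our two filters is the polynomial used to analyze conjugate gradients (Nemirovski and Polyak, 1984). The term $d/n$ comes from the classical attenuation of binary-choice coefficients by neglected heterogeneity (Gail, Wieand and Piantadosi, 1984; Yatchew and Griliches, 1985).

Section 2 presents the model and the procedure. Section 3 establishes size control, Section 4 gives the upper and lower bounds, and Section 5 concludes. All proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ and operator norms, $\iota=\sqrt{-1}$, and $x\vee y=\max(x,y)$. Positive constants $c,C$ may change between lines. They depend only on the dimensions, the constant $C_0$ of Section 3 and the tuning constants. Probabilities are outer probabilities where necessary.

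## 2 Model

There are $N$ scientists and $M$ projects, and $n=N+M$. Scientist $i$ has type $S_i=(X_i,A_i,U_i)$ and project $j$ has type $T_j=(W_j,B_j,V_j)$. We observe the covariates $X_i,W_j$ and the links $Y_{ij}\in\{0,1\}$. Given the types, links are independent with probabilities
$$p_{ij}=\Lambda\big(\log\rho+Z_{ij}^\top\beta+U_i+V_j+\psi(A_i,B_j)\big),\qquad \rho=d/n. \tag{2.1}$$
Here $\Lambda$ is the logistic distribution function, $Z_{ij}=z(X_i,W_j)\in\mathbb R^{d_z}$ for a known function $z$, and $\beta\in\Theta$. The scalars $U_i,V_j$ are degree effects. The attributes $A_i,B_j$ take values in arbitrary standard Borel spaces, and $\psi$ is unknown.

The sequence $d=d_n\in[1,n]$ is the order of the average degree and is treated as known. Only its order matters, because $U_i$ absorbs the intercept.

**Example 1 (Latent distance and interactive effects).** Let $\psi(A,B)=-|A-B|$ or $\psi(A,B)=A^\top B$, for vectors of bounded norm in any dimension. These are the specifications of Example 1 in Candelaria and Zhang (2024), without the factor $n^{-1/2}$.

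**Example 2 (Latent communities).** Let $A$ and $B$ be community labels and let $\psi$ be any bounded array. The number of communities may grow with $n$ at any rate, and the communities need not be detectable.

### 2.1 A Spectral Inequality

Fix a probability measure $\pi$ on the support of $X$ and a finite vector of instruments $H(x)$ with first coordinate one. Let
$$\Gamma_\Delta(w)=\int H(x)e^{z(x,w)^\top\Delta}\pi(dx).$$
Write $\kappa(S_i,T_j)=p_{ij}/\rho$, and let $S,T$ be independent types.

We compare a candidate $b\in\Theta$ with a rival $b'\in\Theta$ at distance $\delta=|b-b'|>0$. Define the operator $K:L^2(T)\to L^2(S)$ and the functions $f,F$ by
$$(Kg)(S)=\mathbb E\big[\kappa(S,T)e^{-z(X,W)^\top b'}g(T)\mid S\big],$$
$$f(x,w)=\frac{e^{-z(x,w)^\top b}\,\Gamma_{b-b'}(w)-e^{-z(x,w)^\top b'}\,\Gamma_0}{\delta},\qquad F(T)=\mathbb E[\kappa(S,T)f(X,W)\mid T].$$
Operators act on vectors coordinate by coordinate. Let $\mu_{b,b'}$ be the spectral measure on $[0,\infty)$ defined by
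$$\int g\,d\mu_{b,b'}=\langle F,g(K^*K)F\rangle .$$

Lemma A.1 shows that, for a constant $R$,
$$b=\beta\quad\Longrightarrow\quad \delta^2\int\frac{\mu_{b,b'}(d\lambda)}{\lambda+\rho^2}\le R, \tag{2.2}$$
$$b'=\beta,\ \ \rho\le 1/R\quad\Longrightarrow\quad \mu_{b,b'}([0,R\rho^2])\ge 1/R. \tag{2.3}$$
If the candidate is true, inverse propensity weighting places $F$ approximately in the range of $K^*$. If the rival is true, that range consists approximately of functions of $B$ multiplied by $e^V$, whereas $F$ also varies with $W$. The two cases therefore differ in the mass that $\mu_{b,b'}$ puts near zero.

### 2.2 Estimating the Spectral Measure

We estimate
$$s_{b,b'}(t)=\int\frac{\mu_{b,b'}(d\lambda)}{1+t^2\lambda}.$$
Take disjoint groups $I_0,I_1,I_2$ of $N_0=\lfloor N/3\rfloor$ scientists. The rows of the matrices below are indexed by the scientists in $I_0$ and by all projects. For $l=1,2$, let $\hat F^{(l)}$ have zero scientist rows and project rows
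$$\hat F^{(l)}_j=\frac1{\rho N_0}\sum_{i\in I_l}Y_{ij}f(X_i,W_j)^\top .$$
With $\mathbf e_i$ denoting coordinate vectors, set
$$a_{ij}=\frac{\iota t\,e^{-Z_{ij}^\top b'}}{\rho\sqrt{N_0M}},\qquad 
\mathbb H=I+\sum_{i\in I_0}\sum_{j\le M}Y_{ij}\frac{a_{ij}^2(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top)-a_{ij}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)}{1-a_{ij}^2}.$$
The estimator is
$$\hat s_{b,b'}(t)=M^{-1}\operatorname{Re}\operatorname{tr}\big(\hat F^{(1)\top}\mathbb H^{-1}\hat F^{(2)}\big),$$
with value zero if $\mathbb H$ is singular.

The diagonal correction in $\mathbb H$ removes the bias from walks that immediately retrace a link. Because the weights are imaginary, $\mathbb H$ stays well conditioned however many large singular values $K$ has.

### 2.3 Robust Confidence Set

Let $L=\lceil\log n\rceil$ and $\eta=1/(100d_z)$. Let $\bar\delta$ be the smallest integer power of two with $\bar\delta\ge\delta$. For a small constant $c_0$, put
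$$\tau_n^*=c_0\min\Big\{\frac d{\sqrt{d\vee\log n}},\,n^{1/3}\Big\},\qquad \tau=\min\{\tau_n^*,1/\bar\delta\},\qquad \tau_l=\frac{l\tau}L .$$
Define
$$\hat I(b,b')=\inf_\nu\left\{\int\frac{\nu(d\lambda)}{\lambda+\rho^2}:\ \max_{1\le l\le L}\Big|\int\frac{\nu(d\lambda)}{1+\tau_l^2\lambda}-\hat s_{b,b'}(\tau_l)\Big|\le n^{-\eta}\right\}, \tag{2.4}$$
where $\nu$ ranges over nonnegative measures on $[0,\infty)$ and $\inf\emptyset=\infty$. The criterion and the confidence set are
$$\hat J(b)=\sup_{b'\in\Theta:\ \delta\ge1/n}\delta^2\hat I(b,b'),\qquad \widehat{CS}=\{b\in\Theta:\hat J(b)\le R\}.$$
The estimator $\hat\beta$ is any point of $\Theta$ with $\hat J(\hat\beta)\le\inf_\Theta\hat J+1$. It does not depend on $R$.

## 3 Asymptotic Size Control

Fix a constant $C_0$.

**Assumption 1.**

1. The $S_i$ are i.i.d., the $T_j$ are i.i.d., the two samples are independent, and links follow (2.1).
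2. $\min(N,M)\ge n/C_0$.
3. $\Theta$ is compact, and $\sup_{b\in\Theta}|b|$, $|z|$, $|H|$, $|U|$ and $|V|$ are at most $C_0$.

The dependence among the components of a type is left free by this assumption.

**Assumption 2.** Almost surely, $\mathbb E[e^{8|\psi(A,B)|}\mid A]\le C_0$ and $\mathbb E[e^{8|\psi(A,B)|}\mid B]\le C_0$.

This is the only restriction on $\psi$. Every bounded measurable function satisfies it for some $C_0$.

**Assumption 3.**

1. Almost surely, $\pi$ has a density $\varpi(\cdot,A)$ with respect to the law of $X$ given $A$, and $\mathbb E\,\varpi(X,A)^2\le C_0$.
2. Let $h_\Delta$ be $\Gamma_\Delta$ divided by its first coordinate. For all $\Delta\in\Theta-\Theta$,
$$\mathbb E\operatorname{tr}\operatorname{Var}(h_\Delta(W)\mid B)\ge|\Delta|^2/C_0 .$$

Condition 1 is an overlap condition. For finitely supported $X$ and uniform $\pi$, it bounds $\mathbb E[1/\mathbb P(X=x\mid A)]$.

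Condition 2 is a rank condition. Suppose that $z(x,w)=xw$ with bounded scalar covariates, $H(x)=(1,x)^\top$, and $\pi$ is nondegenerate. The second coordinate of $h_\Delta(w)$ is then a tilted mean, and its derivative in $w$ is $\Delta$ times a tilted variance. The condition thus reduces to a lower bound on $\mathbb E\operatorname{Var}(W\mid B)$. Squared distances and binary same-type indicators are multiples of $xw$ up to terms absorbed by $U$ and $V$.

Some assumption of this kind is necessary. If $X$ were a function of $A$ and $W$ a function of $B$, then $\psi$ could absorb $Z^\top\beta$.

Let $\mathcal P_n$ be the set of models that satisfy Assumptions 1–3, for given $N,M,d,z,\Theta,\pi,H$ and $C_0$.

**Theorem 1.** *Let $c_0$ be sufficiently small and $R$ sufficiently large, depending only on $C_0$ and the dimensions. For every sequence $1\le d\le n$,*
$$\sup_{P\in\mathcal P_n}P\big(\beta\notin\widehat{CS}\big)\to0 .$$

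## 4 Asymptotic Optimality

Let
$$r_n=\frac1{\log n\,\sqrt{d\vee\log n}}+\frac dn,\qquad \ell_n=1+\log\Big(1\vee\frac{\log n}d\Big).$$
Then $\ell_n=1$ for $d\ge\log n$, and $\ell_n\le1+\log\log n$ in all cases.

**Theorem 2.** *Under the conditions of Theorem 1, there is a constant $C$ such that*
$$\sup_{P\in\mathcal P_n}P\Big(\sup_{b\in\widehat{CS}\cup\{\hat\beta\}}|b-\beta|>C\ell_n^{3/2}r_n\Big)\to0 .$$

For the converse, consider the *binary design*: $X,W\in\{-1,1\}$, $z(x,w)=xw$, $\Theta=[-1,1]$, $\pi$ is uniform, and $H(x)=(1,x)^\top$.

**Theorem 3.** *Consider the binary design, with $C_0$ larger than an absolute constant. There is $c>0$ such that, for every sequence $1\le d\le n$ and all large $n$, the class $\mathcal P_n$ contains two models whose coefficients differ by at least $cr_n$ and whose distributions of the observed data are at total variation distance $o(1)$.*

By the usual two-point argument, every estimator errs by at least $cr_n/2$ with probability at least $1/2-o(1)$ under one of these models. Likewise, a confidence set with uniform asymptotic coverage $1-\alpha$ contains both coefficients with probability at least $1-2\alpha-o(1)$. Theorems 2 and 3 therefore give the following.

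**Corollary 1.** *In the setting of Theorem 3:*

1. *For $\log n\le d\le n$, the minimax rate of convergence in probability is $1/(\sqrt d\log n)+d/n$.*
2. *For $1\le d<\log n$, it lies between $(\log n)^{-3/2}$ and $(\log\log n/\log n)^{3/2}$.*
3. *Among sequences $1\le d\le n$, a uniformly consistent estimator exists if and only if $d/n\to0$.*
4. *The best rate over all degrees is $n^{-1/3}(\log n)^{-2/3}$, attained at $d\asymp(n/\log n)^{2/3}$.*

The two terms of $r_n$ have different sources. Components of latent homophily with strength below $d^{-1/2}$ are masked by the randomness of the links, as in community detection (cf. Mossel, Neeman and Sly, 2015). They still affect how covariates are associated along paths. Our least favorable model conceals that association by chaining about $\log n$ such components, which divides the bias by $\log n$.

The second term arises because a rough $\psi$ acts as an additional pair-specific shock. When links are rare, such a shock moves almost only the intercept. Its effect on the slope is proportional to the density of the network. This construction uses a rough $\psi$ that changes with $n$, so it does not conflict with dense-network results for a fixed smooth $\psi$.

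**Remark 1 (Bounded latent homophily).** For $d\ge(\log n)^2$, the models in Theorem 3 satisfy $|\psi|\le1$. In that range the exact rate is the same over the subclass with $|\psi|\le1$.

## 5 Conclusion

Under moment, overlap and rank conditions, valid inference on homophily does not require latent homophily to be local, smooth or low-dimensional. Its cost depends on the degree, and sparsity is what makes uniform consistency possible. Over this class, the root-$n$ intervals of Candelaria and Zhang (2024) have no counterpart at any degree in the binary design.

The factor $\ell_n^{3/2}$ between our bounds for $d=o(\log n)$ remains open. The procedure is designed to attain rates. Its constants are conservative, and we have not studied its finite-sample performance.

# Mathematical Appendix

Throughout, $n$ is large and all bounds are uniform over $\mathcal P_n$.

## A Proof of Theorem 1

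We use two lemmas, which are proved in Appendix D.

**Lemma A.1.** *Under Assumptions 1–3, (2.2) and (2.3) hold for every sufficiently large $R\ge1$. Moreover, $\operatorname{tr}(K^*K)\le C$.*

**Lemma A.2.** *Let $\mathcal G_n$ be the event that $|\hat s_{b,b'}(\tau_l)-s_{b,b'}(\tau_l)|\le n^{-\eta}$ for all $l\le L$ and all pairs with $\delta\ge1/n$ and $\beta\in\{b,b'\}$. Under Assumptions 1 and 2, $P(\mathcal G_n^c)\to0$ if $c_0$ is sufficiently small.*

On $\mathcal G_n$, the measure $\mu_{\beta,b'}$ is feasible in (2.4) for every relevant $b'$. Then (2.2) gives $\hat J(\beta)\le R$. ∎

## B Proof of Theorem 2

Work on $\mathcal G_n$. There, every point of $\widehat{CS}\cup\{\hat\beta\}$ has $\hat J\le R+1$. Fix $b$ with $\delta=|b-\beta|\ge C_1\ell_n^{3/2}r_n$, where $C_1$ is large, and take $b'=\beta$. It suffices to show that $\delta^2\hat I(b,\beta)>R+1$. Since $C_1\rho\le\delta\le2C_0$, we have $\delta\ge1/n$ and $\rho\le1/R$, so (2.3) applies to $\mu=\mu_{b,\beta}$.

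### B.1 Step 1: Reduction to a filter

Let $m\le L$. Let $P$ be a polynomial of degree at most $m/2$ with $P(0)=1$ and only positive real roots. Define
$$\Phi(\lambda)=\frac{P(\lambda)^2}{\prod_{l\le m}(1+\tau_l^2\lambda)},\qquad Q(\lambda)=\frac{1-\Phi(\lambda)}\lambda,\qquad \epsilon^{-2}=-\Phi'(0).$$
The function $\Phi$ is a product of factors $1-x\lambda$ and $(1+x\lambda)^{-1}$, where the positive numbers $x$ sum to $\epsilon^{-2}$. For $\lambda\le\epsilon^2$ this gives $1-\lambda/\epsilon^2\le\Phi(\lambda)\le(1+\lambda/\epsilon^2)^{-1}$. Also $Q(\lambda)\le1/\lambda$ everywhere, because $\Phi\ge0$. Hence
$$Q\ge\tfrac12\epsilon^{-2}\ \text{ on }[0,\epsilon^2],\qquad Q(\lambda)\le\frac2{\lambda+\epsilon^2}\ \text{ on }[0,\infty). \tag{B.1}$$

The rational function $Q$ has simple poles and vanishes at infinity. Therefore
$$Q(\lambda)=\sum_{l\le m}\frac{q_l}{1+\tau_l^2\lambda},\qquad q_l=\frac{\tau_l^2P(-\tau_l^{-2})^2}{\prod_{k\le m,\,k\ne l}(1-k^2/l^2)}.$$
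The denominator of $q_l$ has absolute value $(m+l)!\,(m-l)!/(2l^{2m})\ge(m!)^2/(2l^{2m})$. Since $\tau_l^2\le\epsilon^{-2}$,
$$|q_l|\le2\epsilon^{-2}(el/m)^{2m}P(-\tau_l^{-2})^2. \tag{B.2}$$

Suppose that $m$ and $P$ satisfy
$$\Phi\le1\text{ on the spectrum of }K^*K,\qquad \sqrt R\,\rho\le\epsilon\le\frac\delta{4R},\qquad \sum_l|q_l|\le n^{\eta/2}\epsilon^{-2}. \tag{B.3}$$
The transform of any $\nu$ feasible in (2.4) is within $2n^{-\eta}$ of that of $\mu$ at each $\tau_l$. By (B.1) and (2.3),
$$2\int\frac{d\nu}{\lambda+\rho^2}\ge\int Q\,d\nu\ge\int Q\,d\mu-2n^{-\eta/2}\epsilon^{-2}\ge\Big(\frac1{2R}-2n^{-\eta/2}\Big)\epsilon^{-2}.$$
Thus $\delta^2\hat I(b,\beta)\ge\delta^2/(5R\epsilon^2)\ge16R/5>R+1$. It remains to arrange (B.3).

### B.2 Step 2: The case $d\ge\log n$ or $\tau=1/\bar\delta$

In this case $\tau\delta\log n\ge c_0C_1$. Indeed, if $\tau=1/\bar\delta$, then $\tau\delta\ge1/2$. If $\tau=c_0\sqrt d$, use the first term of $r_n$. If $\tau=c_0n^{1/3}$, then $d\ge n^{2/3}$, and the second term suffices.

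Let $m$ be the least integer with $\sum_{l\le m}l\tau/L\ge4R/\delta$. Since $\tau\le1/\delta$, we have $m\ge2$, and the sum is at most $12R/\delta$. Also $m(m-1)\le8RL/(\tau\delta)$. So $m/\log n$ can be made as small as we wish by increasing $C_1$.

Take
$$P(\lambda)=\frac12\Big\{\prod_{l\le m}(1+\iota\tau_l\sqrt\lambda)+\prod_{l\le m}(1-\iota\tau_l\sqrt\lambda)\Big\}.$$
This polynomial has degree $\lfloor m/2\rfloor$, and
$$\Phi(\lambda)=\cos^2\Big(\sum_{l\le m}\arctan(\tau_l\sqrt\lambda)\Big)\le1.$$
The angle increases from $0$ to $m\pi/2$, so all $\lfloor m/2\rfloor$ roots of $P$ are positive.

Here $\epsilon^{-1}=\sum_{l\le m}\tau_l$, so $\delta/(12R)\le\epsilon\le\delta/(4R)$. As $\delta\ge C_1\rho$, we get $\epsilon\ge\sqrt R\rho$. Finally, $P(-\tau_l^{-2})=\frac12\binom{m+l}l\le4^m$. By (B.2), $\sum_l|q_l|\le2m(4e)^{2m}\epsilon^{-2}\le n^{\eta/2}\epsilon^{-2}$. This proves (B.3).

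### B.3 Step 3: The case $d<\log n$ and $\tau=c_0d/\sqrt{\log n}$

Let $k=\lfloor c_1\log n/\ell_n\rfloor$ for a small constant $c_1$, and let $m=4k$. Let $C_2\ge1$ bound the trace of $K^*K$, and put $\lambda_*=C_2/k$. At most $k$ eigenvalues $\lambda_j$ of $K^*K$ exceed $\lambda_*$. With $\mathsf T_k$ the Chebyshev polynomial, take
$$P(\lambda)=\mathsf T_k(1-2\lambda/\lambda_*)\prod_{\lambda_j>\lambda_*}(1-\lambda/\lambda_j).$$
Its roots are positive, its degree is at most $2k$, and $|P|\le1$ on the spectrum. Since $\mathsf T_k'(1)=k^2$,
$$4k^3/C_2\le\epsilon^{-2}\le C(\log n)^3 .$$

For $y>0$ we have $P(-y)^2\le\{2(1+y/\lambda_*)\}^m$. Moreover,
$$\frac{l^2}{m^2}\Big(1+\frac1{\tau_l^2\lambda_*}\Big)\le1+\frac{L^2}{m^2\tau^2\lambda_*}\le\frac{C\ell_n}{c_1}\Big(\frac{\log n}d\Big)^2\le\frac{Ce^{3\ell_n}}{c_1}.$$
By (B.2), $\epsilon^2\sum_l|q_l|\le2m\,n^{4c_1\{3+\log(C/c_1)\}}$, which is at most $n^{\eta/2}$ for small $c_1$.

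With $c_1$ fixed, $\epsilon\le C(\ell_n/\log n)^{3/2}\le\delta/(4R)$ for large $C_1$. Since $\rho\le(\log n)/n$, we also have $\epsilon\ge\sqrt R\rho$. This proves (B.3). ∎

## C Proof of Theorem 3

It suffices to construct one pair of models for each term of $r_n$. The first term matters only when $d\le n^{2/3}$. In all the models, $X$ and $W$ are uniform on $\{-1,1\}$. In the binary design $h_\Delta(w)=(1,w\tanh\Delta)^\top$, so Assumption 3.2 holds whenever $\mathbb E\operatorname{Var}(W\mid B)\ge1/2$.

### C.1 Step 1: The term $d/n$

Let $A$ be uniform on $\{1,\dots,n^3\}$ and $B$ uniform on $\{-1,1\}^{n^3}$, both independent of the covariates. Let $\psi(A,B)$ be the $A$th coordinate of $B$. Set $U=V=0$ and $\beta=1/2$.

With probability at least $1-1/n$ the $A_i$ are distinct. Conditionally on this event, the $\psi(A_i,B_j)$ are independent fair signs. The links are then independent given the covariates, and direct calculation shows that their log odds are
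$$\log\rho+\tfrac12xw+g(\rho e^{xw/2}),\qquad g(y)=\log\frac{y+\cosh1}{1+y\cosh1}.$$
Because $xw=\pm1$, this is (2.1) with $\psi=0$, $V=0$, a constant $U$, and coefficient
$$\beta'=\tfrac12-\tfrac12\{g(\rho e^{-1/2})-g(\rho e^{1/2})\}.$$
We have $|g|<1/2$, and $-g'\ge c$ on $[0,2]$. So both models lie in $\mathcal P_n$, their total variation distance is at most $1/n$, and $\beta-\beta'\ge c\rho$.

### C.2 Step 2: A family of models for the first term

Assume $d\le n^{2/3}$. For a small constant $\varepsilon$, put
$$m=\lfloor\tfrac16\log n\rfloor,\qquad \sigma=\frac\varepsilon{\sqrt{d\vee\log n}},\qquad \gamma=\frac\varepsilon{\sqrt m},\qquad \varrho=4\sqrt{\log n}.$$
On $\mathbb R^m$ define $\mathcal B(x,y)=\sum_{l\le m}x_l(y_l-y_{l-1})$, with $y_0=0$. Then
$$|\mathcal B(x,y)|\le2|x||y|,\qquad \mathcal B(x,\mathbf 1)=x_1,\qquad \mathcal B(\mathbf 1,y)=y_m .$$

Let $\xi=(\xi^1,\xi^2)$ and $\zeta=(\zeta^1,\zeta^2)$ be standard normal in $\mathbb R^{2m}$, independent of the covariates. For an angle $\theta$, define the model $P_\theta$ by $U=V=0$ and
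$$A=(\xi^1+\gamma X\cos\theta\,\mathbf 1,\ \xi^2+\gamma X\sin\theta\,\mathbf 1),\qquad B=(\zeta^1+\gamma W\mathbf 1,\ \zeta^2),$$
$$\psi(A,B)=\sigma\{\mathcal B(A^1,B^1)+\mathcal B(A^2,B^2)\}\,1\{|A|\vee|B|\le\varrho+2\},\qquad \beta_\theta=-\sigma\gamma^2\cos\theta .$$

These models lie in $\mathcal P_n$ for small $\varepsilon$:

- Given $W$ and $A$ with $|A|\le\varrho+2$, the untruncated $\psi$ is normal with mean and standard deviation $O(\varepsilon)$. The same holds with the sides exchanged. This gives Assumption 2.
- The mean shifts in $A$ and $B$ have length $\varepsilon$. The normal likelihood ratio then gives $\mathbb E\varpi^2=(3+e^{4\varepsilon^2})/4$ and $\mathbb E\operatorname{Var}(W\mid B)\ge1-\varepsilon^2-\varepsilon^4$.

Also $|\psi|\le2\sigma(\varrho+2)^2$, which justifies Remark 1.

Over a half turn in $\theta$, the coefficient changes by $2\sigma\gamma^2\ge c/(\log n\sqrt{d\vee\log n})$. We show that the law of the data changes by $o(1)$.

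Let $\chi_0$ be a $1$-Lipschitz function with values in $[0,1]$, equal to one on $[0,\varrho]$ and to zero beyond $\varrho+1$. Let $\chi=\prod_i\chi_0(|\xi_i|)\prod_j\chi_0(|\zeta_j|)$. Gaussian concentration gives $\mathbb P(\chi\ne1)\le n^{-4}$. On the support of $\chi$ no truncation occurs, the $X_iW_j$ terms cancel, and $p_{ij}=\Lambda(\log\rho+\Xi_{ij})$ with
$$\Xi_{ij}=\sigma\big\{\mathcal B(\xi_i^1,\zeta_j^1)+\mathcal B(\xi_i^2,\zeta_j^2)+\gamma W_j\xi^1_{i1}+\gamma X_i(\zeta^1_{jm}\cos\theta+\zeta^2_{jm}\sin\theta)\big\}. \tag{C.1}$$

Fix a function of the data bounded by one. Let $h(\Xi)$ be its expectation given the covariates when links are independent with probabilities $\Lambda(\log\rho+\Xi_{ij})$. Its expectation under $P_\theta$ is $\mathbb E[\chi h]+O(n^{-4})$. It suffices to show that $\frac{d}{d\theta}\mathbb E[\chi h]\to0$, uniformly in $\theta$ and in the function.

### C.3 Step 3: A bound on walk derivatives

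Let $\partial$ be the symmetric $n\times n$ matrix of commuting operators with entry $\partial/\partial\Xi_{ij}$ at each scientist–project pair and zeros elsewhere. Regard $X$ as a vector in $\mathbb R^n$ that is zero on projects. Let $D_*$ be the largest row or column sum of $(p_{ij})$. We claim that on the support of $\chi$, for $1\le k\le2m$ and $y\in\mathbb R^n$,
$$|y^\top\partial^kX\,h|\le n\max_v|y_v|\,\{C(D_*+k)\}^{k/2}. \tag{C.2}$$

On that support, $x=\log\rho+\Xi_{ij}$ satisfies $2^{2m}e^x\le n^{(\log2-1)/3}e^{C\sqrt{\log n}}\le1/2$. Differentiating the series $\Lambda(x)=\sum_{j\ge1}(-1)^{j-1}e^{jx}$ and using $j\le2^{j-1}$ gives $|\Lambda^{(k)}(x)|\le2e^x\le4\Lambda(x)$ for $k\le2m$.

Expand $y^\top\partial^kX$ over walks of length $k$. Consider a walk with edge set $\mathcal A$ and edge multiplicities $k_e$. Its derivative of $h$ is the conditional expectation of the test function multiplied by
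$$\prod_{e\in\mathcal A}\Lambda^{(k_e)}(\log\rho+\Xi_e)\frac{Y_e-p_e}{p_e(1-p_e)}.$$
These products are orthogonal for distinct $\mathcal A$, and each has second moment at most $\prod_{e\in\mathcal A}32p_e$.

Let $\omega_k(v,\mathcal A)$ be the number of walks of length $k$ that end at $v$ and have edge set $\mathcal A$, multiplied by $\prod_{e\in\mathcal A}\sqrt{32p_e}$. Such an edge set has at most $k+1$ vertices. By Cauchy–Schwarz, the left side of (C.2) is at most $\max_v|y_v|\sqrt{k+1}\,|\omega_k|$.

We have $|\omega_0|=\sqrt n$. Separating the last step of a walk,
$$\omega_{k+1}(v,\mathcal A)=\sum_{v':\,vv'\in\mathcal A}\omega_k(v',\mathcal A)+\sum_{v':\,vv'\in\mathcal A}\sqrt{32p_{vv'}}\;\omega_k(v',\mathcal A\setminus\{vv'\}).$$
The first term applies the adjacency matrix of a graph with at most $k$ edges, so its norm is at most $\sqrt{2k}\,|\omega_k|$. By Cauchy–Schwarz, the squared norm of the second term is at most
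$$\sum_{v',\mathcal A'}\omega_k(v',\mathcal A')^2\sum_v32p_{vv'}\{\deg_{\mathcal A'}(v)+1\}\le32(2k+D_*)|\omega_k|^2 .$$
Induction proves (C.2).

The variables $e^{\psi(A_i,B_j)}$ are at most $e^{C\sqrt{\log n}}$ and have bounded conditional means. Apply Hoeffding's inequality given each node's own type. It shows that $D_*\le Cd$ on the support of $\chi$, except on an event of probability at most $e^{-\sqrt n}$. On that event, $D_*\le n$ bounds the factor in (C.2) by $e^{C(\log n)^2}$, so its contribution below is negligible.

### C.4 Step 4: Integration by parts

Rotate $(\xi^1,\xi^2)$ and $(\zeta^1,\zeta^2)$ by the angle $\theta$, and write
$$\xi^\perp=-\xi^1\sin\theta+\xi^2\cos\theta,\qquad \zeta^\perp=-\zeta^1\sin\theta+\zeta^2\cos\theta .$$
The rotation preserves the normal law, the cutoff $\chi$, and the sum of the two bilinear terms in (C.1). List the coordinates in the order
$$\zeta_m^\perp,\ \xi_m^\perp,\ \zeta_{m-1}^\perp,\ \dots,\ \zeta_1^\perp,\ \xi_1^\perp .$$
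Let $y^1,\dots,y^{2m}\in\mathbb R^n$ collect these coordinates across nodes, with zeros on the opposite side of the network. Put $y^0=0$.

For $l<2m$, the vector $y^l$ enters (C.1) only through products with $y^{l-1}$ and $y^{l+1}$, with coefficients $\pm\sigma$. Also $\partial\Xi_{ij}/\partial\theta=\sigma\gamma X_iy^1_j$. Hence, with $\mathcal I(l,k)=\mathbb E[\chi\,y^{l\top}\partial^kX\,h]$,
$$\frac d{d\theta}\mathbb E[\chi h]=\sigma\gamma\,\mathcal I(1,1).$$
For $l<2m$, Gaussian integration by parts in $y^l$ gives
$$\mathcal I(l,k)=\pm\sigma\mathcal I(l-1,k+1)\pm\sigma\mathcal I(l+1,k+1)+\mathbb E\big[(\nabla_{y^l}\chi)^\top\partial^kX\,h\big].$$
Starting from $(1,1)$ we always have $l\le k$, so this identity can be applied until $k=2m$.

The gradient of $\chi$ has entries bounded by one and is nonzero with probability at most $n^{-4}$. On the support of $\chi$, the entries of $y^l$ are at most $\varrho+1$ in absolute value. Since $\sigma\sqrt{d+2m}\le2\varepsilon$, Step 3 yields
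$$\sigma|\mathcal I(1,1)|\le(\varrho+1)\,n\,(C\varepsilon)^{2m}+n^{-3}\sum_{k<2m}(C\varepsilon)^k+o(1).$$
For small $\varepsilon$ the right side tends to zero. Integrating over $\theta$ completes the proof. ∎

## D Proof of Lemmas A.1 and A.2

### D.1 Proof of Lemma A.1

Let $\kappa^\circ=\exp(z^\top\beta+U+V+\psi)$, and define $K^\circ,F^\circ$ with $\kappa^\circ$ in place of $\kappa$. Then $0\le\kappa^\circ-\kappa\le\rho(\kappa^\circ)^2$. The numerator of $f$ is Lipschitz in $(b,b')$ and vanishes at $b=b'$, so $|f|\le C$. Assumption 2 and the Schur test give
$$\operatorname{tr}(K^*K)\le C,\qquad |F|\le C,\qquad \|K-K^\circ\|+\|F-F^\circ\|\le C\rho .$$

**Proof of (2.2).** Let $b=\beta$ and
$$\omega(S)=\varpi(X,A)H(X)e^{-U}\mathbb E[e^U\mid A]-\Gamma_0 .$$
Then $\|\omega\|\le C$. Integrating over $X$ given $A$ shows that $K^{\circ*}$ maps the first term of $\omega$ to $e^V\mathbb E[e^{U+\psi}\mid B]\,\Gamma_{\beta-b'}(W)$. Therefore $K^{\circ*}\omega=\delta F^\circ$, and $\|\delta F-K^*\omega\|\le C\rho$. It follows that
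$$\delta\|(K^*K+\rho^2)^{-1/2}F\|\le\|\omega\|+C,$$
which is (2.2).

**Proof of (2.3).** Let $b'=\beta$ and $\Delta=b-\beta$. The range of $K^{\circ*}$ lies in the closed subspace $\mathcal L=\{e^Vg(B):g\in L^2(B)\}$. Up to an element of $\mathcal L$, the function $\delta F^\circ$ equals $e^V\Upsilon(W,B)$, where
$$\Upsilon(W,B)=\mathbb E\big[e^{U+\psi-z^\top\Delta}\mid W,B\big]\,\Gamma_\Delta(W).$$
This vector is bounded. Its first coordinate is bounded away from zero, by Assumption 2 and Jensen's inequality. Dividing $\Upsilon$ by that coordinate gives $h_\Delta(W)$. Hence
$$|h_\Delta(w)-h_\Delta(w')|\le C|\Upsilon(w,B)-\Upsilon(w',B)|.$$
Apply this to two independent draws of $W$ given $B$. Assumption 3.2 then yields
$$\operatorname{dist}(\delta F^\circ,\mathcal L)^2\ge c\,\mathbb E\operatorname{tr}\operatorname{Var}(\Upsilon\mid B)\ge c\delta^2 .$$

So there is a unit vector $g$ with $K^\circ g=0$ and $\langle F^\circ,g\rangle\ge c$. Let $\Pi$ be the spectral projection of $K^*K$ onto $[0,R\rho^2]$. Since $\|Kg\|\le C\rho$, we have $\|(I-\Pi)g\|\le C/\sqrt R$. Thus $\|\Pi F\|\ge c-C\rho-C/\sqrt R$. For large $R$ and $\rho\le1/R$, this gives (2.3). ∎

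### D.2 Proof of Lemma A.2

We may treat each coordinate of $f$ separately. In Steps 1–4, fix $(b,b')$ and $0<t\le\tau_n^*$. We take $c_0\le1$, so $t\le n^{1/3}$.

**Step 1: Resolvent bounds.** Let $\Omega$ be the event that every row and column sum of $(p_{ij}^2)$ is at most $Cd^2/n$. By Assumption 2, $\kappa^2$ has bounded conditional fourth moments. Markov's inequality for the fourth power of each centered average, with a union bound, gives $\mathbb P(\Omega^c)\le C/n$. On $\Omega$, the row and column sums of $(p_{ij})$ are at most $Cd$.

Until the end of Step 3 we condition on types in $\Omega$. Let $D=C(d\vee\log n)$ with $C$ large. By Bernstein's inequality, the event $\mathcal E$ that all degrees are at most $D-2$ fails with probability at most $n^{-20}$.

Let $\bar a=Ct/d$ bound the $|a_{ij}|$. Then $\bar a^2D\le Cc_0^2$, with $C$ independent of $c_0$. The off-diagonal part of $\mathbb H$ is skew-Hermitian. Its diagonal is real and at least $1-\bar a^2D\ge1/2$ when all degrees are at most $D$. For such a graph put $G=\mathbb H^{-1}$, and otherwise put $G=0$. In all cases $G=G^\top$ and $\|G\|\le2$.

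Let $\mathbf F$ have entries $F(T_j)$ on projects and zero on $I_0$, and let $u=G\mathbf F$. Then $|u|^2\le Cn$.

In Steps 1–3, $e=\{i,j\}$ denotes a scientist–project pair in either orientation. A superscript $e$ means that $Y_e$ is set to zero, so $G^e$ and $u^e$ are independent of $Y_e$. Write $|u|_e=|u_i|+|u_j|$, and let $|G|_{e,e'}$ be the sum of the absolute entries in rows $e$ and columns $e'$. The pathwise relations below hold on $\mathcal E$. All sums are bounded by $Cn^{10}$, so $\mathcal E^c$ contributes negligibly to their expectations.

Switching $Y_e$ changes $\mathbb H$ by a matrix supported on $e\times e$ with entries at most $\bar a$. Denote the values after the switch by $\tilde G,\tilde u$. The resolvent identity gives
$$\|\tilde G-G\|\le C\bar a,\qquad |\tilde G|_{e,e'}\le C|G|_{e,e'},\qquad |\tilde u-u|_{e'}\le C\bar a|G|_{e,e'}|u|_e . \tag{D.1}$$
The same bounds hold when one pair has already been switched.

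Define $u_{j\to i}=(u_j-a_eu_i)/(1-a_e^2)$. Then $u_j=u_{j\to i}+a_eu_{i\to j}$, and the equation $\mathbb Hu=\mathbf F$ reads
$$u_i=\mathbf F_i+\sum_jY_{ij}a_{ij}u_{j\to i}. \tag{D.2}$$
If $Y_e=1$, then $\mathbb H^eu=\mathbf F+a_e(u_{j\to i}\mathbf e_i+u_{i\to j}\mathbf e_j)$. Multiplying by $G^e$ and taking coordinate $j$ gives
$$u_{j\to i}-u_j^e=a_eu_{j\to i}G^e_{ij}+a_eu_{i\to j}(G^e_{jj}-1).$$
Put $\gamma_e=|G^e_{ij}|+|G^e_{ii}-1|+|G^e_{jj}-1|$. We obtain
$$Y_e|u_{j\to i}-u_j^e|\le\bar aY_e\gamma_e|u|_e . \tag{D.3}$$

**Step 2: The $\gamma_e$ are small.** Let $\vartheta=\max_i\mathbb E|G_{ii}-1|$. By (D.1), $\|G^e-G\|\le C\bar aY_e$. Cauchy–Schwarz, the definition of $\Omega$, and $\bar ad\le C\sqrt n$ then give
$$\sum_jp_{ij}\mathbb E|G^e_{ij}|\le\frac{Cd}{\sqrt n},\qquad \sum_jp_{ij}\mathbb E\gamma_e\le\frac{Cd}{\sqrt n}+Cd\vartheta .$$
Relations (D.2) and (D.3) also hold with $\mathbf e_i$ in place of $\mathbf F$. They imply
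$$|G_{ii}-1|\le\bar a\sum_jY_{ij}\big(|G^e_{ij}|+C\bar a\gamma_e\big).$$
Taking expectations, $\vartheta\le Cn^{-1/6}+C\bar a^2d\,\vartheta$. For small $c_0$ the last term is at most $\vartheta/2$. Since $\gamma_e$ is bounded, we conclude that
$$\max_i\sum_jp_{ij}\mathbb E\gamma_e^2\le Cdn^{-1/6}. \tag{D.4}$$

**Step 3: Links may be replaced by their probabilities.** Let $\mathbf P$ be the symmetric matrix with entries $p_{ij}a_{ij}$. Let $\varphi$ be a vector determined by the types, with entries at most $Cn^{1/3}$ in absolute value. By (D.2),
$$\varphi^\top(u-\mathbf Pu-\mathbf F)=\sum_{i,j}\varphi_ia_{ij}\big\{Y_e(u_{j\to i}-u_j^e)+p_e(u_j^e-u_j)+(Y_e-p_e)u_j^e\big\}=:E_1+E_2+E_3 .$$

On $\mathcal E$ we have $\sum_eY_e|u|_e^2\le CDn$. By (D.3), (D.4) and Cauchy–Schwarz,
$$\mathbb E|E_1|\le C\bar a^2\big(|\varphi|^2dn^{-1/6}\big)^{1/2}(Dn)^{1/2}\le C|\varphi|n^{5/12}.$$
By (D.1), $|u_j^e-u_j|\le C\bar aY_e|u|_e$. Therefore
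$$\mathbb E|E_2|\le C\bar a^2\big(|\varphi|^2d^2/n\big)^{1/2}(Dn)^{1/2}\le C|\varphi|n^{1/3}.$$

Write $E_3=\sum_e(Y_e-p_e)\alpha_e$, where $\alpha_e=a_e(\varphi_iu_j^e+\varphi_ju_i^e)$ does not depend on $Y_e$. Let $\nabla_e$ denote the difference between the values at $Y_e=1$ and $Y_e=0$. For $e\ne e'$, the corresponding cross moment equals
$$\operatorname{Var}(Y_e)\operatorname{Var}(Y_{e'})\,\mathbb E\big[\nabla_{e'}\alpha_e\,\overline{\nabla_e\alpha_{e'}}\big].$$
Hence
$$\mathbb E|E_3|^2\le\sum_ep_e\mathbb E|\alpha_e|^2+\sum_{e\ne e'}p_ep_{e'}\mathbb E|\nabla_{e'}\alpha_e|^2 .$$
Applying (D.1) first at $e$ and then at $e'$ gives
$$|u^e|_e\le C|u|_e,\qquad |\nabla_{e'}u^e|_e\le C\bar a|G|_{e,e'}(|u|_e+|u|_{e'}).$$
Also $\sum_{e'}p_{e'}|G|_{e,e'}^2\le Cd$ and $\sum_ep_e|u|_e^2\le Cdn$. Thus
$$\mathbb E|E_3|^2\le Cn^{2/3}(\bar a^2d+\bar a^4d^2)n\le Cn^{5/3}.$$
Altogether,
$$\mathbb E|\varphi^\top(u-\mathbf Pu-\mathbf F)|\le C\big(|\varphi|n^{5/12}+n^{5/6}\big). \tag{D.5}$$

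**Step 4: The pointwise error.** Expectations now include the types. Let
$$g=(I+t^2K^*K)^{-1}F,\qquad g_1=\iota tKg,$$
so that $g=F+\iota tK^*g_1$. Both functions have $L^2$ norm at most $\|F\|$. By these identities and Assumption 2, both are essentially bounded by $C(1+t)$.

Take $\varphi_j=g(T_j)$ on projects and $\varphi_i=\sqrt{M/N_0}\,g_1(S_i)$ on $I_0$. Then $\mathbb E|\varphi|^2\le Cn$. Given a node's own type, its coordinate of $\varphi-\mathbf P\varphi-\mathbf F$ is a bounded multiple of $t$ times a centered i.i.d. average. Since $\mathbb E[\kappa^2(|g|^2+|g_1|^2)]\le C$,
$$\mathbb E|\varphi-\mathbf P\varphi-\mathbf F|^2\le Ct^2 .$$
By the symmetry of $\mathbf P$,
$$\mathbf F^\top u=\varphi^\top\mathbf F+\varphi^\top(u-\mathbf Pu-\mathbf F)-(\varphi-\mathbf P\varphi-\mathbf F)^\top u .$$
The variable $\varphi^\top\mathbf F/M$ has mean $s_{b,b'}(t)$ and variance $O(1/n)$. The variable $\mathbf F^\top u/M$ is bounded, which takes care of $\Omega^c$. With (D.5),
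$$\mathbb E\big|M^{-1}\mathbf F^\top G\mathbf F-s_{b,b'}(t)\big|\le Cn^{-1/12}.$$

Next, condition on the project types and on the data of the groups other than $I_l$. Then $\hat F^{(l)}-\mathbf F$ is an average of centered i.i.d. vectors. For any fixed vector $x$,
$$\mathbb E\big|x^\top(\hat F^{(l)}-\mathbf F)\big|^2\le\frac{C|x|^2}{\rho^2N_0}\Big(\max_j\mathbb E[p_{ij}\mid T_j]+\sum_j\mathbb E[p_{ij}^2\mid T_j]\Big)\le C|x|^2 .$$
In particular, $\mathbb E|\hat F^{(l)}|^2\le Cn$. Apply the bound with $l=1$, $x=G\hat F^{(2)}$, and with $l=2$, $x=G\mathbf F$. This gives
$$\mathbb E\big|M^{-1}\hat F^{(1)\top}G\hat F^{(2)}-s_{b,b'}(t)\big|\le Cn^{-1/12}. \tag{D.6}$$

**Step 5: Uniformity.** One of $b,b'$ equals $\beta$. Group the values of the other by $\bar\delta$. There are $O(\log n)$ groups, and within each the $\tau_l$ are constant and at most $1/\bar\delta$. Cover each group by a net of mesh $\bar\delta n^{-2\eta}$ with at most $Cn^{2\eta d_z}$ points.

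On $\mathcal E$ we have $G=\mathbb H^{-1}$. By (D.6) and Markov's inequality, the estimation error is at most $n^{-\eta}/\log n$ at all net points and all $l\le L$, except with probability at most
$$\mathbb P(\mathcal E^c)+C(\log n)^3n^{2\eta d_z+\eta-1/12}=o(1).$$

Moving to the nearest net point has the following effects.

- It changes $f$ by at most $Cn^{-2\eta}$ uniformly, and $\tau_lK$ by at most $Cn^{-2\eta}$ in operator norm.
- It changes $s_{b,b'}(\tau_l)$ by at most $Cn^{-2\eta}$. Indeed, $(I+t^2K^*K)^{-1}$ is a block of the inverse of $I-\iota t\begin{pmatrix}0&K\\K^*&0\end{pmatrix}$, and that inverse has norm at most one.
- On $\mathcal E$, it changes $\mathbb H$ in operator norm, and each entry of $\hat F^{(1)}$ and $\hat F^{(2)}$, by at most $C(D/d)n^{-2\eta}$.

On $\mathcal E$, the entries of $\hat F^{(1)}$ and $\hat F^{(2)}$ are at most $CD/d\le C\log n$. So $\hat s_{b,b'}(\tau_l)$ changes by at most $C(\log n)^3n^{-2\eta}$. The total error is $o(n^{-\eta})$, uniformly over the required pairs. ∎
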